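# A short consistency proof for the minimum smoothed semivariance portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed semivariance estimator of Ferrari, Paterlini, Rigamonti and Weissensteiner replaces the shortfall indicator by a weight built from a distribution function. Their main theorem states that its minimizer converges in probability to the minimum semivariance portfolio as the smoothing parameter $\theta$ vanishes. We give a short proof that rests on one scalar inequality, convexity and the ordinary strong law of large numbers. It yields almost sure convergence for a fixed number of assets, assuming iid returns with finite second moments and a unique population optimum. Fourth moments, densities and bounds on the weights are not needed. The scalar inequality also bounds the smoothing error by a multiple of $\theta^2$ in every sample, uniformly over bounded weights. The approximation rate stated in the original article cannot be recovered: we show that it fails for normal returns.

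**Keywords** Semivariance · Smoothing · Portfolio optimization · Strong consistency

**JEL Classification** C13 · G11

## 1 Introduction

An investor who regards only shortfalls as risk is led to the semivariance (Markowitz, 1959). Unlike the variance, this measure is generally not a quadratic form with a fixed matrix, because the portfolio weights determine which periods count as shortfalls. Estrada (2008) substitutes a fixed matrix built from the individual assets. Ferrari et al. (2026), henceforth FPRW, keep the dependence on the weights and smooth the shortfall indicator, which gives the smoothed semivariance (SSV) estimator.

FPRW support this estimator with two results. Their Proposition 2.1 states that the smoothed and unsmoothed sample semivariances are asymptotically equivalent, and gives a rate. It is used to prove their main result, Proposition 3.1, on the consistency of the minimum SSV portfolio. The argument combines a Taylor expansion in the smoothing parameter, a law of large numbers for triangular arrays, a tail condition on the density, a uniform bound based on fourth moments, and a theorem on M-estimators (van der Vaart, 2000, Theorem 5.7) applied to a Lagrangian. We know of no other proof.

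More is available for unsmoothed criteria. Manganelli (2007) studies the asymptotics of mean-downside risk estimators, and minimizers of convex sample criteria are consistent under weak conditions (Haberman, 1989; Niemiro, 1992; Hjort & Pollard, 1993; Brunel, 2025). The convex theory does not directly cover the SSV, because the smoothed loss is not convex. Moreover, short selling makes the feasible set unbounded, so approximation on bounded sets is not enough by itself.

In this note, we prove the consistency theorem in full by a direct argument. A three-line computation bounds the smoothing error in every sample. After taking square roots, this bound is linear in the weights, and convexity of the unsmoothed criterion absorbs an error of that size however distant the portfolio is. No expansion, uniform law of large numbers or M-estimation theorem is used. For iid returns with finite second moments and a unique optimum, we obtain almost sure convergence.

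The same bound proves the asymptotic equivalence in FPRW's Proposition 2.1. We do not prove the rate displayed in that proposition, because it is false as stated. We give a counterexample with normal returns. The rate is not needed for consistency.

Our ingredients have precedents. Smoothing an indicator inside a loss and comparing the result with the original loss goes back at least to Horowitz (1998), in median regression. Convexity of the square root of the semivariance is well known (see Ogryczak & Ruszczyński, 1999), and Cesarone et al. (2026) stress the usefulness of its homogeneity of degree one. Pulling a distant point back to a small sphere is the device of Hjort and Pollard (1993, Lemma 2). Extending convergence from a dense set by a Lipschitz bound is the idea behind Rockafellar (1970, Theorem 10.8). Our contribution is to combine these ideas for the SSV, and we invoke none of these results.

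Section 2 defines the estimator and studies the smoothing error. Section 3 states the consistency theorem, and Section 4 concludes. Appendix A contains the whole consistency proof, and Appendix B the counterexamples.

## 2 Methodology

### 2.1 Background and setup

Fix the number of assets $N$ and write $\|\cdot\|$ for the Euclidean norm. Throughout, the return vectors $X,X_1,X_2,\dots$ are iid in $\mathbb R^N$ with $E\|X\|^2<\infty$. Their mean is $\eta$, and $\bar X=T^{-1}\sum_{t=1}^TX_t$. For weights $w\in\mathbb R^N$, the population and sample returns in excess of the benchmark are

$$
Z(w)=w^\top(X-m)-b,\qquad Z_t(w)=w^\top(X_t-m_T)-b. \tag{1}
$$

This notation covers both benchmarks in FPRW's theory. For a *fixed benchmark* $b\in\mathbb R$, take $m_T=m=0$. For the *mean benchmark*, take $m_T=\bar X$, $m=\eta$ and $b=0$.

With $z_-=\max\{-z,0\}$, the population and sample semivariances are

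$$
\sigma_s^2(w)=E\big[Z(w)_-^2\big],\qquad \hat\sigma_s^2(w)=\frac1T\sum_{t=1}^TZ_t(w)_-^2. \tag{2}
$$

Their square roots $\sigma_s(w)$ and $\hat\sigma_s(w)$ are the downside deviations.

### 2.2 The smoothed semivariance estimator

Given distribution functions $F_w$, put $\pi_w(z;\theta)=1-F_w(z/\theta)$ for $\theta>0$, and $\pi_w(z;0)=I(z<0)$. The SSV estimator is

$$
\hat\sigma_s^2(w,\theta)=\frac1T\sum_{t=1}^TZ_t(w)^2\,\pi_w(Z_t(w);\theta). \tag{3}
$$

We allow $F_w$ to depend on $T$ and on the sample. Our only requirement is that

$$
\kappa(w):=\Big(\int u^2\,dF_w(u)\Big)^{1/2}\le K(1+\|w\|)\quad\text{for all } w \text{ and } T, \tag{4}
$$

where $K$ is almost surely finite.

FPRW take $F_w$ to be the distribution function of $Z(w)$. Condition (4) is then automatic, since $\kappa(w)\le |b|+\|w\|(E\|X\|^2)^{1/2}$. The same bound holds for the distribution function of $Z_t(w)$. For the empirical distribution function of $Z_1(w),\dots,Z_T(w)$, it holds with $E\|X\|^2$ replaced by $\sup_TT^{-1}\sum_t\|X_t\|^2$, which is almost surely finite. The standard normal distribution function $\Phi$ satisfies (4) with $K=1$.

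The following bound is all that we need to know about smoothing.

**Proposition 2.1** *For every sample, every $w\in\mathbb R^N$ with $\kappa(w)<\infty$ and every $\theta\ge0$,*

$$
\big|\hat\sigma_s^2(w,\theta)-\hat\sigma_s^2(w)\big|\le\theta^2\kappa(w)^2. \tag{5}
$$

*In particular, under (4) the error is at most $K^2(1+C)^2\theta^2$, uniformly over $\|w\|\le C$.*

The two estimators are therefore asymptotically equivalent, uniformly over bounded weights, whenever $\theta_T\to0$. The choices $\theta_T=T^{-1/2}$ and $\theta_T=T^{-1}$ recommended by FPRW give errors $O(T^{-1})$ and $O(T^{-2})$.

To compare rates, fix $w$ and write $D_T=\hat\sigma_s^2(w,\theta_T)-\hat\sigma_s^2(w)$. Besides second moments, FPRW assume that portfolio returns have a bounded continuous density $f$ with $yf(ay)\to0$ as $|y|\to\infty$, for every $a>0$. They state that

$$
D_T=O_p\big(\theta_T^{-1}f(k/\theta_T)\big)\quad\text{for some } k>0. \tag{6}
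$$

The next proposition shows that these assumptions imply neither (6) nor any power of $\theta$ higher than the one in (5).

**Proposition 2.2** *Let $N=1$ and $w=1$, let $F_w$ be the distribution function of $Z(w)$, and let $0<\theta_T\to0$ be deterministic.*

*(a) Suppose that $X$ is standard normal, that the benchmark is zero or the mean, and that $\theta_T^2\log T\to0$. Then (6) fails for every $k>0$.*

*(b) Let the benchmark be zero. For every $p>2$ there is a distribution of $X$ satisfying FPRW's assumptions above for which $D_T/\theta_T^p\to\infty$ almost surely.*

Part (a) includes both recommended choices of $\theta_T$. The faulty step in the derivation of (6) follows FPRW's display (A3). There, $f(Z_t/\theta)$ is bounded by a value of $f$ far in the tail, which is not valid for observations close to the benchmark.

## 3 Optimal portfolio selection

Let $W\subseteq\mathbb R^N$ be the set of feasible weights. FPRW use the budget hyperplane $W=\{w:\mathbf 1^\top w=1\}$. A minimum SSV portfolio minimizes $\hat\sigma_s^2(\cdot,\theta_T)$ over $W$. We also admit approximate minimizers, which always exist.

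**Proposition 3.1** *Let the returns be iid with $E\|X\|^2<\infty$, let the benchmark be fixed or the mean, and let the smoother satisfy (4). Assume that $W$ is closed and convex and that $\sigma_s^2$ has a unique minimizer $w^*$ on $W$. Let $\theta_T,\delta_T\ge0$ tend to zero almost surely, and let $\hat w_T\in W$ satisfy*

$$
\hat\sigma_s^2(\hat w_T,\theta_T)\le\hat\sigma_s^2(w^*,\theta_T)+\delta_T^2. \tag{7}
$$

*Then $\hat w_T\to w^*$ almost surely.*

This contains FPRW's Proposition 3.1. Their smoother satisfies (4), and a minimum SSV portfolio satisfies (7) with $\delta_T=0$. Their identification assumption asks for a well-separated minimum of the Lagrangian $\sigma_s^2(w)+\lambda\mathbf 1^\top w$ at $(w^*,\lambda^*)$. We use it only for $\lambda=\lambda^*$ and $\mathbf 1^\top w=1$, where it gives the uniqueness of $w^*$. Their assumptions on fourth moments and densities are not used.

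**Remark** The Lagrangian is affine in $\lambda$, so FPRW's identification assumption must be read as a condition on $w$. Nothing depends on this reading, because in their portfolio problem (mean benchmark, budget hyperplane) the density assumption alone gives a unique $w^*$. Indeed, for $u\ne0$ the variable $Z(u)$ is centered and almost surely nonzero, so $P(Z(u)<0)>0$. The continuous, positively homogeneous function $\sigma_s$ thus satisfies $\sigma_s(u)\ge c\|u\|$ for some $c>0$, and it attains its minimum on $W$. For distinct $w,w'\in W$, the event $\{Z(w)<0,\ Z(w)\neq Z(w')\}$ has positive probability. On this event the midpoint convexity inequality for $z\mapsto z_-^2$ is strict, so $w$ and $w'$ cannot both be minimizers.

## 4 Conclusions

For iid returns with finite second moments and a unique optimum, strong consistency of the minimum SSV portfolio follows from the deterministic bound (5) and the convexity of the downside deviation. The argument allows closed convex constraints, data-dependent smoothers satisfying (4), and data-dependent smoothing parameters that vanish almost surely. Bound (5) should be used in place of the rate (6).

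Like the original theorem, Proposition 3.1 concerns minimizers of the SSV for a fixed number of assets. It does not address the convergence of FPRW's reweighting algorithm, or portfolios whose size grows with the sample.

## Appendix A: Proof of Propositions 2.1 and 3.1

### Proof of Proposition 2.1

Fix the sample and let $U$ have distribution function $F_w$, so that $\pi_w(z;\theta)=P(z<\theta U)$ for all $\theta\ge0$. The indicators $I(z<\theta U)$ and $I(z<0)$ can differ only when $z$ lies between $0$ and $\theta U$. Hence

$$
z^2\,\big|I(z<\theta U)-I(z<0)\big|\le\theta^2U^2 .
$$

Take the expectation over $U$ and average over $z=Z_1(w),\dots,Z_T(w)$. ∎

### Proof of Proposition 3.1

Write $d_T(w)=\hat\sigma_s(w)$ and $d(w)=\sigma_s(w)$. Under any probability measure, including the empirical one, the map $Y\mapsto\|Y_-\|_{L^2}$ is positively homogeneous, subadditive and at most $\|Y\|_{L^2}$. It is therefore convex and 1-Lipschitz on $L^2$. In particular, $d_T$ is convex.

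*Step 1: almost surely, $v_T\to v$ implies $d_T(v_T)\to d(v)$.* By the strong law of large numbers, with probability one we have $m_T\to m$,

$$
M_T:=\Big(\frac1T\sum_{t=1}^T\|X_t-m\|^2\Big)^{1/2}\to M:=\big(E\|X-m\|^2\big)^{1/2},
$$

and, for all $q\in\mathbb Q^N$,

$$
e_T(q):=\Big(\frac1T\sum_{t=1}^T\{q^\top(X_t-m)-b\}_-^2\Big)^{1/2}\to d(q).
$$

Fix such an outcome for which also $K<\infty$ and $\theta_T,\delta_T\to0$. The rest of the proof is deterministic. The Lipschitz property gives

$$
|d_T(v_T)-d(v)|\le M_T\|v_T-q\|+\|v_T\|\,\|m_T-m\|+|e_T(q)-d(q)|+M\|q-v\| .
$$

If $v_T\to v$, possibly only along a subsequence, the right-hand side tends to $2M\|q-v\|$ along it. Letting $q\to v$ proves the claim.

*Step 2: convergence of the weights.* Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, (4) and (5) give

$$
|\hat\sigma_s(w,\theta_T)-d_T(w)|\le K\theta_T(1+\|w\|)\quad\text{for all } w .
$$

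Put $r_T=\|\hat w_T-w^*\|$. Taking square roots in (7) and applying this bound at $\hat w_T$ and $w^*$, we get

$$
d_T(\hat w_T)-d_T(w^*)\le\delta_T+K\theta_T(2+2\|w^*\|+r_T). \tag{A1}
$$

Suppose that $r_T\ge\varepsilon>0$ along a subsequence. The points $v_T=w^*+(\varepsilon/r_T)(\hat w_T-w^*)$ lie in $W$ at distance $\varepsilon$ from $w^*$. Along a further subsequence they converge to some $v\in W$ with $v\ne w^*$. By convexity and (A1),

$$
d_T(v_T)-d_T(w^*)\le\frac{\varepsilon}{r_T}\big\{d_T(\hat w_T)-d_T(w^*)\big\}\le\delta_T+K\theta_T(2+2\|w^*\|+\varepsilon)\to0 .
$$

Step 1 now gives $d(v)\le d(w^*)$, which contradicts the uniqueness of $w^*$. Hence $r_T\to0$. ∎

## Appendix B: Counterexamples

This appendix is not used in the consistency proof.

### Proof of Proposition 2.2

(a) Here $F_w=\Phi$ and

$$
TD_T=\sum_{t=1}^Tg(X_t-m_T),\qquad g(z)=\operatorname{sgn}(z)\,z^2\,\Phi(-|z|/\theta_T).
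$$

Fix $k>0$ and put $c=k/8$ and $h_T=c^2\Phi(-4c/\theta_T)$. For $T\ge3$, let

$$
A=\frac{X_1+X_2}{2}-m_T,\qquad B=\frac{X_1-X_2}{2},\qquad R=\sum_{t=3}^Tg(X_t-m_T).
$$

Then $TD_T=g(A+B)+g(A-B)+R$. The pair $(A,R)$ is a function of $X_1+X_2,X_3,\dots,X_T$, so it is independent of $B\sim\mathcal N(0,1/2)$. The variable $A$ is centered normal with variance $1/2$ or $1/2-1/T$. Thus $P(2c\le A\le3c)$ is bounded away from zero. On this event, consider two ranges for $B$.

- If $B\in[0,c]$, then $A\pm B\in[c,4c]$, so $g(A+B)+g(A-B)\ge2h_T$.
- If $B\in[3c,4c]$, then $A-B\le0$ and $A+B\in[5c,7c]$. For large $T$, this gives $g(A+B)+g(A-B)\le49c^2\Phi(-5c/\theta_T)\le h_T$.

If $R\ge-3h_T/2$, then $TD_T\ge h_T/2$ on the first range. Otherwise $TD_T\le-h_T/2$ on the second. Each range has a fixed positive probability, so independence yields

$$
\liminf_{T\to\infty}P\Big(|D_T|\ge\frac{h_T}{2T}\Big)>0. \tag{B1}
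$$

Since $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$, and $\theta_T^2\log T\to0$,

$$
\theta_T^2\log\frac{h_T}{2T}\to-\frac{k^2}{8},\qquad \theta_T^2\log\big\{\theta_T^{-1}f(k/\theta_T)\big\}\to-\frac{k^2}{2}.
$$

The ratio of $h_T/(2T)$ to the rate in (6) therefore tends to infinity, and (B1) contradicts (6).

(b) Choose $\alpha\in(2,p)$ and let $P(X>x)=(1+x^2)^{-\alpha/2}$ for $x\ge0$. Then $E[X^2]<\infty$. The density $f(x)=\alpha x(1+x^2)^{-\alpha/2-1}I(x\ge0)$ is bounded and continuous, and it satisfies the tail condition. All observations are positive, so for $\theta_T\le1$,

$$
D_T=\frac{\theta_T^\alpha}{T}\sum_{t=1}^T\frac{X_t^2}{(\theta_T^2+X_t^2)^{\alpha/2}}\ge\theta_T^\alpha\cdot\frac1T\sum_{t=1}^T\frac{X_t^2}{(1+X_t^2)^{\alpha/2}} .
$$

The last average converges almost surely to a positive constant. As $\alpha<p$, we conclude that $D_T/\theta_T^p\to\infty$. ∎
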